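# No Linear Speedup for Federated Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinary nonconvex federated learning, $M$ clients can share the $O(\epsilon^{-3})$ stochastic gradient evaluations needed to find an $\epsilon$-stationary point. For composition problems in which every client has its own inner function, the best known methods spend $\tilde O(\epsilon^{-3})$ evaluations at each client. We prove that this loss is unavoidable. Under the standard assumptions, every randomized algorithm needs $\tilde\Omega(\min\{M\epsilon^{-3},\epsilon^{-10/3}\})$ evaluations in total, even with unlimited communication. The optimal complexity is therefore $\tilde\Theta(M\epsilon^{-3})$ for $M\le\epsilon^{-1/3}$, and in this range collaboration saves at most logarithmic factors.

The bound holds with a common deterministic convex outer function, inner dimension $O(\log(1/\epsilon))$, and Jacobians bounded in Frobenius norm. The clients' inner functions differ by only $O(\epsilon\sqrt{\log(1/\epsilon)})$. This is nearly the smallest heterogeneity for which such a bound can hold, because linear speedup returns when they differ by a small constant times $\epsilon$. The proof builds a fingerprinting code into a smooth objective, so that the objective detects which clients the algorithm has relied on and makes them uninformative.

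## 1 Introduction

We consider the distributed composition problem

$$
\min_{x\in\mathbb R^d}F(x)=\frac1M\sum_{m=1}^M f^m\big(g^m(x)\big),\qquad g^m(x)=\mathbb E_\zeta\, g^m(x;\zeta)\in\mathbb R^p,\quad f^m(y)=\mathbb E_\xi\, f^m(y;\xi).\tag{1}
$$

The distributions of the independent samples $\zeta$ and $\xi$ may depend on the client $m$. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Two lines of work lead to this problem.

**1) Federated meta learning and robust learning.** Here $g^m$ is a client's adapted model or its expected loss. Huang [1] proposed the methods MFCGD and AdaMFCGD for (1), with stated complexities of $\tilde O(\epsilon^{-3})$ samples per client and $\tilde O(\epsilon^{-2})$ communication rounds.

**2) Coupled and conditional stochastic optimization.** On one machine, (1) is finite-sum coupled compositional optimization with $M$ blocks [7], which variance reduction solves with $O(M\epsilon^{-3})$ evaluations [8]. If $m$ is regarded as a random variable, (1) is a conditional stochastic optimization problem [10].

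**Table 1.** Complexity of finding an $\epsilon$-stationary point. Earlier rates for (1) are as tabulated in [1]. Here $\delta_0=\sup_{x,m,j}\|g^m(x)-g^j(x)\|$.

| Result | Setting | Evaluations per client | Rounds |
|---|---|---|---|
| STEM [14] | no composition | $\tilde O(\epsilon^{-3}/M)$ | $\tilde O(\epsilon^{-2})$ |
| ComFedL [2] | problem (1) | $O(\epsilon^{-8})$ | $O(\epsilon^{-4})$ |
| Local-SCGDM [3] | problem (1) | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| MFCGD, AdaMFCGD [1] | problem (1) | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ |
| **Theorem 1** | (1), $\delta_0=\tilde O(\epsilon)$ | $\tilde\Omega(\min\{\epsilon^{-3},\epsilon^{-10/3}/M\})$ | any number |
| Theorem 2(b) | (1), $\delta_0\le\epsilon/(8C_gL_f)$ | $O(\epsilon^{-3}/M+\epsilon^{-2})$ | $O(\epsilon^{-2})$ |

The factor $1/M$ in the first row is called linear speedup. It is missing from the rates for (1) because an error in the estimate of $g^m(x)$ creates a bias, which averaging over clients does not remove.

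This explanation does not show that all clients must work. When the clients are similar, a few randomly chosen ones represent the population at any point fixed in advance. One might hope to estimate only their inner functions accurately. We therefore ask:

> **Can any algorithm divide the $\epsilon^{-3}$ cost of problem (1) among the clients?**

We answer this question in the negative. Our contributions are the following.

1. We prove a lower bound of $\tilde\Omega(\min\{M\epsilon^{-3},\epsilon^{-10/3}\})$ total evaluations under the assumptions of [1]. It covers all randomized algorithms, including those with local steps, client selection or adaptive matrices. The per-client rate stated in [1] is thus optimal up to logarithms for $M\le\epsilon^{-1/3}$.
2. We locate the heterogeneity at which linear speedup disappears, up to a factor $O(\sqrt{\log(1/\epsilon)})$.
3. The same bound shows that the linear dependence on the number of blocks in [8] is necessary in this range. It also shows that variance reduction cannot bring smooth conditional stochastic optimization down to $\tilde O(\epsilon^{-3})$, even with logarithmic inner dimension.

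## 2 Related Works

### 2.1 Composition Optimization

For a single composition, nested versions of SPIDER [5] reach complexity $O(\epsilon^{-3})$ [6]. For $M$ compositions, Jiang et al. [8] obtain $O(M\epsilon^{-3})$. Wang and Yang [9] prove lower bounds for the convex case within a class of block-coordinate methods.

For conditional stochastic optimization, multilevel Monte Carlo gives $\tilde O(\epsilon^{-4})$ independently of $M$ [11]; see [12] for a multistage extension. Extrapolation reduces the bias when the outer functions have higher-order smoothness [13]. The lower bounds in [10] concern an abstract biased-gradient oracle, whereas we allow separate access to the inner and outer functions.

### 2.2 Federated Optimization

Without composition, linear speedup at the $\epsilon^{-3}$ rate is known [14, 15]. Patel et al. [15] also show that distributed zero-respecting methods need $\Omega(\epsilon^{-2})$ rounds on heterogeneous problems.

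Zhang et al. [4] pointed out the absence of linear speedup in federated compositional minimization. They obtained it for a minimax problem whose inner function is averaged over the clients. Our result shows that, at the variance-reduced rate, client-specific inner functions are an obstruction.

### 2.3 Lower Bounds and Fingerprinting Codes

We borrow the idea of hiding successive descent directions from the zero-chain constructions of Carmon et al. [16] and Arjevani et al. [17].

Fingerprinting codes are due to Boneh and Shaw [18], and codes with random column biases are due to Tardos [19]. Our code is a variant of the latter. Hardt and Ullman [20] and Steinke and Ullman [21] used such codes in adaptive data analysis to identify and then disable the members of a sample. We follow that strategy.

Their adversary is interactive. Ours must be a fixed smooth function, which the algorithm may probe repeatedly and in any order. It must also have no stationary point along the way, and each client can influence it through only logarithmically many inner coordinates.

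## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. As in [1], $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator norm is $\|\cdot\|_{\rm op}$. Logarithms are natural, and a tilde hides powers of $\log(1/\epsilon)$. The letter $C$ denotes an absolute constant that may change between occurrences. It never depends on the constants $K_i$ introduced below.

### 3.2 Oracle Model

An *inner call* specifies a client $m$ and a point $x$. It either requests a fresh sample $\zeta$ or names a sample that this client drew earlier. It returns $g^m(x;\zeta)$ and $\nabla g^m(x;\zeta)$. An *outer call* similarly returns $f^m(y;\xi)$ and $\nabla f^m(y;\xi)$ at any chosen $y$. Samples are observed only through these answers.

An algorithm chooses its calls and its output as measurable functions of its private randomness and all earlier answers of all clients. Communication and computation are thus free. Sample complexity means the number of calls. For methods that evaluate each sample at two points, such as those of [1], this equals the number of samples up to a constant factor.

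### 3.3 Smooth Switches

Fix a nondecreasing $C^\infty$ function $\gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$
\psi(t)=\int_0^t\gamma(|a|)\,da,\qquad \phi(t)=\int_{-\infty}^t\gamma(4-|a|)\,da,\qquad \beta(t)=\gamma(t-1)\gamma(6-t).
$$

These smooth functions have the following properties.

- $\psi$ is nondecreasing, vanishes on $[-1,1]$, and has slope $1$ where $|t|\ge2$.
- $\phi$ is nondecreasing, takes values in $[0,6]$, and has slope $1$ on $[-2,2]$.
- $\beta$ vanishes outside $(2,5)$ and equals $1$ on $[3,4]$.

For a block of variables $X$, a unit vector $v$ and a scale $s\ge1$, define

$$
z_s(v,X)=\langle v,X\rangle\,\gamma\big(14-\|X\|/s\big),\qquad W_s(X)=s\int_0^{\|X\|/s}\gamma(a-9)\,da .
$$

We abbreviate $z_1$ to $z$. The function $z_s$ equals $\langle v,X\rangle$ for $\|X\|\le12s$ and vanishes for $\|X\|\ge13s$. The penalty $W_s$ vanishes for $\|X\|\le10s$ and has radial slope $1$ for $\|X\|\ge11s$.

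A *switch* is a block $X_j$ together with a direction $v_j$. A *bank* is a finite family of switches on disjoint blocks with a common scale $s$. For a bank we define

$$
\mathrm{On}=\{j:z_s(v_j,X_j)>\tfrac72s\},\qquad \Psi=\sum_j\psi\big(z_s(v_j,X_j)\big),\qquad \chi=1-\gamma\Big(2\sum_j\beta\big(z_s(v_j,X_j)/s\big)^2\Big).
$$

The cutoff $\chi$ vanishes wherever the set $\mathrm{On}$ is about to change. Multiplying by $\chi$ therefore lets a smooth function depend on $\mathrm{On}$ in an arbitrary way.

### 3.4 A Fingerprinting Code

A *code* is a random matrix $(c_{m,i})\in\{0,1\}^{n\times N}$ with independent columns. Its rows are denoted by $c_m$. Constant columns have probability zero. Each column with $a$ ones, where $1\le a\le n-1$, has probability $\mathrm B(a,n-a)/Z$. Here $\mathrm B$ is the Beta function and

$$
Z=\sum_{a=1}^{n-1}\binom na\mathrm B(a,n-a)=\sum_{a=1}^{n-1}\frac{n}{a(n-a)}\le2(1+\log n).
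$$

## 4 The Hard Instance and a Matching Algorithm

### 4.1 The Hard Instance

We first work in units in which the target gradient norm is a constant. Let $q$ be a large integer. Let $r\ge C_1\log q$ be an integer, where $C_1$ is a large absolute constant. Choose an even $n$ with

$$
2\le n\le\min\Big\{M,\frac{q^{1/3}}{5\log q}\Big\},\qquad\text{and set}\qquad N=\lceil100\,n^2\log^3q\rceil .
$$

Then $N\le q/n$. Divide the clients as evenly as possible into $n$ *types*. Clients of one type are identical, and in the construction $m\in[n]$ denotes a type. The fraction $\lambda_m$ of clients of type $m$ is at least $1/(2n)$.

**Variables.** The vector $x$ consists of three blocks $u,y_0,y_1\in\mathbb R^r$ of scale $1$, and three banks whose blocks lie in $\mathbb R^{q^2r}$.

| Bank | Switches indexed by | Scale |
|---|---|---|
| 3 | epochs $e\in[q]$ | $s_3=q$ |
| 2 | types $m\in[n]$ | $s_2=q/n$ |
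| 1 | position–bit pairs $(i,b)\in[N]\times\{0,1\}$ | $s_1=1$ |

**Random data.** The following objects are drawn independently. Switch directions are uniform unit vectors in $\mathbb R^{q^2r}$. Pointers, passwords and keys are uniform unit vectors in $\mathbb R^r$.

- Each position $i\in[N]$ has a *pointer* $o_i$.
- Each epoch $e$ has a switch direction $v^{(3)}_e$.
- Each pair $(e,m)$ has a switch direction $v^{(2)}_{e,m}$ and an *offset* $\theta_{e,m}$, uniform in $\{\pm r^{-1/2}\}^r$.
- Each epoch has its own library of $q^{24}$ *tables*. A table contains a code $(c_{m,i})$ and a *password* $\pi_m$ for each type. For each $(i,b)$ it also contains a *key* $\alpha_{i,b}$ and a switch direction $v^{(1)}_{i,b}$.
- Each pair $(e,A)$ with $A\subset[n]$ and $|A|<n/2$ is assigned a uniformly chosen table $\mathcal T(e,A)$ from the library of epoch $e$.

The data are *separated* if any two distinct pointers, and any two distinct passwords from any tables, have inner product at most $1/400$ in absolute value.

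**The state of a point.** We read the banks from the top down.

- Bank 3 uses the directions $v^{(3)}_e$. Let $e=e(x)$ be its first switch that is not on, with $e=q+1$ if all are on.
- If $e\le q$, bank 2 uses the directions $v^{(2)}_{e,m}$. Let $A$ be its set $\mathrm{On}$. We call the types in $A$ *excluded*.
- If also $|A|<n/2$, bank 1 uses the directions of the table $\mathcal T(e,A)$. Let $V$ be its set $\mathrm{On}$.

We write $\Psi_j$ and $\chi_j$ for the functions of bank $j$, and $z^{(j)}_\bullet$ for the values $z_{s_j}$ of its switches.

The set $V$ is *complete* if it contains $(i,0)$ or $(i,1)$ for every $i$. A complete $V$ defines a word $\omega\in\{0,1\}^N$, with $\omega_i=1$ exactly when $(i,1)\in V$. Its *leader* is

$$
m^\star=\arg\max_{m\notin A}\ \langle\omega,c_m\rangle,
$$

where the code is that of $\mathcal T(e,A)$ and ties go to the smallest index.

**The common part.** Let $1\le K_0\le\dots\le K_5$ be absolute constants, chosen in the Appendix. Define

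$$
\begin{aligned}
H&=K_4\sum_{\text{blocks }X}W_{s}(X)-K_3\Psi_3+\chi_3H_e,\\
H_e&=-K_2\Psi_2+\chi_2H_{e,A}\quad(e\le q),\qquad H_{q+1}=0,\\
H_{e,A}&=\begin{cases}-\phi(z^{(3)}_e),&|A|\ge n/2,\\ -K_1\Psi_1+\chi_1H_{e,A,V},&|A|<n/2,\end{cases}\\
H_{e,A,V}&=\begin{cases}-\phi(z^{(2)}_{m^\star}),&V\text{ complete},\\ -K_0\,z(o_i,u)-\sum_{b=0}^1\gamma\big(z(\alpha_{i,b},y_b)\big)\,\phi(z^{(1)}_{i,b}),&\text{otherwise.}\end{cases}
\end{aligned}\tag{2}
$$

In the first line each block is penalized at its own scale. In the last line $i$ is the first position missing from $V$, and the keys are those of $\mathcal T(e,A)$.

**The outer function.** For $Y=(u,y_0,y_1,y_\pi,y_\theta)\in(\mathbb R^r)^5$, let

$$
D(Y)=\sum_{e,\mathcal T,m,i}\gamma\big(z(\theta_{e,m},y_\theta)\big)\,\gamma\big(z(\pi_m,y_\pi)\big)\,\gamma\big(z(o_i,u)\big)\;z\big(\alpha_{i,c_{m,i}},\,y_{c_{m,i}}\big).\tag{3}
$$

Here $\mathcal T$ runs over the library of epoch $e$ and supplies $\pi$, $c$ and $\alpha$. Let $\varphi(Y)$ be the sum of $\sqrt{1+\|Y_j\|^2}$ over the five blocks $Y_j$ of $Y$. All clients use the deterministic outer function

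$$
\hat f(y_*,Y)=q\,y_*+K_5\varphi(Y)-D(Y),\qquad y_*\in\mathbb R .
$$

**The inner functions.** A sample of type $m$ is $\zeta=(\zeta_1,\dots,\zeta_q)$ with $\zeta_e\in\{\pm r^{-1/2}\}^r$. All its coordinates are independent, and $\mathbb E\zeta_e=3\theta_{e,m}/q$. Put $\zeta_{q+1}=0$.

If $e\le q$, $|A|<n/2$ and $m\notin A$, let $\Pi^m(x)=3\chi_3\chi_2\,\pi_m$, with the password taken from $\mathcal T(e,A)$. Otherwise let $\Pi^m(x)=0$. Define

$$
Y^m(x;\zeta)=\big(u,\,y_0,\,y_1,\,\Pi^m(x),\,q\chi_3\zeta_{e}\big),\qquad Y^m(x)=\mathbb E\,Y^m(x;\zeta),
$$

$$
G^m(x;\zeta)=\Big(\frac{H(x)-K_5\varphi(Y^m(x))}{q},\ Y^m(x;\zeta)\Big)\in\mathbb R^{5r+1}.
$$

The terms containing $\varphi$ serve only to make $\hat f$ convex, and they cancel in the composition. With $G^m(x)=\mathbb E\,G^m(x;\zeta)$, the objective is

$$
\hat F(x)=\sum_m\lambda_m\hat f\big(G^m(x)\big)=H(x)-\sum_m\lambda_mD\big(Y^m(x)\big).\tag{4}
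$$

**How the instance works.** A descent path writes a word one position at a time. At position $i$, the function $H$ moves $u$ toward $o_i$. Each type outside $A$ then pushes $y_b$ along the key for its own bit $b=c_{m,i}$. This starts switch $(i,b)$, and the term $-K_1\Psi_1$ turns it on.

When the word is complete, its leader is excluded. A new table then comes into force, for which the excluded types receive no password. The epoch ends once half of the types are excluded.

To read the keys of type $m$ from (3), an algorithm must locate $\theta_{e,m}$ under noise of size $q$. This costs order $q^2$ inner calls. The code ensures that the leader of any word the algorithm can write is a type for which it has paid this cost. Each of the $q$ epochs therefore costs order $nq^2$ calls.

### 4.2 A Matching Algorithm

For the upper bounds we use a minibatch form of nested SPIDER [5, 6]. The technique is standard. We include it because the drift analysis in [1] treats the clients' estimators as equal at synchronization times, while the algorithm stated there does not average them. None of our results depends on that analysis.

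> **Algorithm 1.** Input: $T,I,B,\eta$. Set $x_0=0$ and $P^m(x,y;\zeta,\xi)=\nabla g^m(x;\zeta)^{\top}\nabla f^m(y;\xi)$. For $t=0,\dots,T-1$:
>
> 1. If $I$ divides $t$, client $m$ sets $h^m_t$ to the mean of $g^m(x_t;\zeta)$ over $IB$ fresh samples. Otherwise it obtains $h^m_t$ by adding to $h^m_{t-1}$ the mean of $g^m(x_t;\zeta)-g^m(x_{t-1};\zeta)$ over $B$ fresh samples.
> 2. In the *local* version, set $y^m_t=h^m_t$. In the *pooled* version, set $y^m_t=\frac1M\sum_jh^j_t$.
> 3. Client $m$ forms $w^m_t$ by the rule of step 1, with new samples and with $P^m(x_t,y^m_t;\zeta,\xi)$ in place of $g^m(x_t;\zeta)$.
> 4. The server computes $\bar w_t=\frac1M\sum_mw^m_t$ and $x_{t+1}=x_t-\eta\,\bar w_t/\|\bar w_t\|$, where $0/0=0$.
>
> Output a uniformly chosen point among $x_0,\dots,x_{T-1}$.

## 5 Complexity Analysis

We use the assumptions that [1] places on the problem. All proofs are in the Appendix.

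**Assumption 1.** For every client and sample, $\nabla g^m(\cdot;\zeta)$ is $L_g$-Lipschitz and $\nabla f^m(\cdot;\xi)$ is $L_f$-Lipschitz.

**Assumption 2.** For every client, sample and point, $\|\nabla g^m(x;\zeta)\|\le C_g$ and $\|\nabla f^m(y;\xi)\|\le C_f$.

**Assumption 3.** The estimates $g^m(x;\zeta)$, $\nabla g^m(x;\zeta)$ and $\nabla f^m(y;\xi)$ are unbiased, with mean squared error at most $\sigma^2$.

**Assumption 4.** $F(0)-\inf F\le\Delta$.

**Assumption 5.** For any two clients, the outer gradients differ everywhere by at most $\delta_f$. Their inner functions, and also their inner Jacobians, differ everywhere by at most $\delta_g$.

Throughout, $L_f,L_g,C_f,C_g,\sigma,\Delta$ are arbitrary fixed positive numbers. The constants in both theorems depend only on them. Three lemmas describe the hard instance.

**Lemma 1 (Regularity).** For separated data, $\hat f$ is convex, $\hat f$ and $G^m(\cdot;\zeta)$ are $C^\infty$, and the following hold with absolute constants.

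1. $\|\nabla\hat f\|=O(q)$, $\|\nabla^2\hat f\|_{\rm op}=O(1)$, and $\hat F(0)-\inf\hat F=O(q^2)$.
2. $\|\nabla G^m(x;\zeta)\|=O(\sqrt r)$, and $\nabla G^m(\cdot;\zeta)$ is $O(1/q)$-Lipschitz.
3. $\|G^m(x;\zeta)-G^m(x)\|=O(q)$ and $\|\nabla G^m(x;\zeta)-\nabla G^m(x)\|=O(1)$.
4. $\|G^m(x)-G^j(x)\|=O(1)$ and $\|\nabla G^m(x)-\nabla G^j(x)\|=O(n/q)$.

**Lemma 2 (No early stationary points).** For separated data, $e(x)\le q$ implies $\|\nabla\hat F(x)\|>1/20$.

**Lemma 3 (Cost of finishing).** Let $n_0=\lfloor q^2/10^4\rfloor$. Suppose an algorithm makes fewer than $qnn_0/2$ inner calls, and fewer than $q^{11}$ calls in total. Then its output satisfies $e(\hat x)\le q$ with probability $1-o(1)$ as $q\to\infty$, uniformly over such algorithms. The probability includes the random data.

### 5.1 Lower Bound for All Algorithms

**Theorem 1.** There are $c_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $M\ge2$. Consider any randomized algorithm that makes at most $\epsilon^{-10}$ outer calls and at most

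$$
\frac{c_0\,\epsilon^{-3}}{\log^3(1/\epsilon)}\;\min\Big\{M,\ \frac{\epsilon^{-1/3}}{\log^{4/3}(1/\epsilon)}\Big\}
$$

inner calls, summed over all clients. Then there is an instance of (1) satisfying Assumptions 1–5 on which $\|\nabla F(\hat x)\|>2\epsilon$ with probability at least $3/4$. In particular $\mathbb E\|\nabla F(\hat x)\|>\epsilon$. In this instance:

- all clients have the same deterministic convex outer function, so $\delta_f=0$;
- $p=O(\log(1/\epsilon))$ and $d=O(\epsilon^{-3})$;
- $\delta_0=O(\epsilon\sqrt{\log(1/\epsilon)})$ and $\delta_g\le\epsilon^{2/3}$.

**Remark 1.** The oracle model contains that of finite-sum coupled compositional optimization. It can also simulate any method for conditional stochastic optimization with the client index as outer random variable, including methods that revisit earlier outer samples. Theorem 1 therefore applies to both problems. Taking $M$ large gives the bound $\tilde\Omega(\epsilon^{-10/3})$ for the second.

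### 5.2 Upper Bounds and the Heterogeneity Threshold

**Theorem 2.** Under Assumptions 1–4, for $\epsilon\le1$ and suitable parameters, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ in $O(\epsilon^{-2})$ rounds in each of the following cases.

(a) The local version uses $O(\epsilon^{-3})$ calls per client.

(b) If $\delta_0\le\epsilon/(8C_gL_f)$, the pooled version uses $O(\epsilon^{-3}/M+\epsilon^{-2})$ calls per client.

**Remark 2.** For $2\le M\le\epsilon^{-1/3}$, Theorems 1 and 2(a) determine the total complexity as $\tilde\Theta(M\epsilon^{-3})$. By Theorem 2(b), it falls to $O(\epsilon^{-3})$ once $\delta_0$ is a small constant times $\epsilon$, however different the outer functions are. Up to logarithms, the whole factor $M$ is lost while $\delta_0$ grows by a factor $O(\sqrt{\log(1/\epsilon)})$.

**Remark 3.** We do not determine the complexity for $M\gg\epsilon^{-1/3}$, where multilevel Monte Carlo gives the upper bound $\tilde O(\epsilon^{-4})$ [11]. Our bound counts evaluations, so it does not bound the number of distinct data points when reuse is free. The construction also needs $p$ to grow logarithmically, and it does not cover scalar inner functions or the special structure of meta learning.

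## 6 Conclusions

We proved that federated composition optimization with client-specific inner functions has no linear speedup at the variance-reduced rate. For up to $\epsilon^{-1/3}$ clients, the average client must in the worst case do as much work as a single machine, up to logarithms. This holds even when the clients are almost identical. The cause is adaptivity: progress made with a subset of the clients can lead to points at which that subset is no longer informative.

## A Appendix

We use the standard concentration bound

$$
\Pr\big(|\langle v,X\rangle|\ge t\big)\le2\exp\Big(-\frac{kt^2}{2\|X\|^2}\Big).\tag{5}
$$

It holds for fixed nonzero $X\in\mathbb R^k$ when $v$ is uniform on the unit sphere or on $\{\pm k^{-1/2}\}^k$. We begin with two auxiliary lemmas.

**Lemma 4.** Consider a bank of scale $s$.

(a) Every point has a neighborhood on which either $\mathrm{On}$ is constant or $\chi\equiv0$.

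(b) $\|\nabla\chi\|\le C/s$ and $\|\nabla^2\chi\|_{\rm op}\le C/s^2$, whatever the number of switches.

(c) If $v$ is a unit vector, $\langle v,X\rangle\le5s$, and $K,\lambda\ge0$, then $\|K\nabla W_s(X)-\lambda v\|\ge\lambda/2$.

*Proof.* (a) If no switch has value $7s/2$, then $\mathrm{On}$ is locally constant. Otherwise one of the terms $\beta^2$ equals $1$ nearby, so $\chi=0$ there.

(b) From the definition, $|z_s|\le13s$, $\|\nabla z_s\|\le C$ and $\|\nabla^2z_s\|_{\rm op}\le C/s$. Let $\Sigma$ be the sum of squares in the definition of $\chi$. Its terms involve disjoint blocks, so $\|\nabla\Sigma\|\le C\sqrt\Sigma/s$ and $\|\nabla^2\Sigma\|_{\rm op}\le C/s^2$. The derivatives of $\gamma$ at $2\Sigma$ vanish unless $\Sigma\le1$. The chain rule gives the claim.

(c) If $\|X\|\le10s$, then $\nabla W_s(X)=0$. Otherwise $\nabla W_s(X)$ is a nonnegative multiple of $X$, and the angle between $X$ and $v$ is at least $\pi/3$. The distance from $\lambda v$ to the ray through $X$ is then at least $\lambda\sin(\pi/3)$. ∎

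**Lemma 5.** Let $J\subset[n]$ be nonempty and let $j\notin J$. Let $U_{J,j}$ count the columns of a code that equal $1$ on all of $J$ and $0$ at $j$. Put $\tau=N/(2nZ)$.

(a) $\Pr(U_{J,j}<\tau)\le\exp(-N/(8nZ))$.

(b) Condition on the rows in $J$. Fix a word $\omega$ with $\omega_i\in\{c_{m,i}:m\in J\}$ for every $i$. Then

$$
\Pr\Big(U_{J,j}\ge\tau\ \text{ and }\ \langle\omega,c_j\rangle\ge\max_{m\in J}\langle\omega,c_m\rangle\Big)\le\exp\Big(-\frac{N}{2n^2Z^2}\Big).
$$

*Proof.* Prescribe $a\ge1$ ones and $b\ge1$ zeros in some entries of a column. Every extension of this pattern is nonconstant. Summing the Beta integrals over the extensions shows that the pattern has probability

$$
\frac1Z\int_0^1t^{a-1}(1-t)^{b-1}\big(t+(1-t)\big)^{n-a-b}\,dt=\frac{\mathrm B(a,b)}Z .
$$

Since $\mathrm B(|J|,1)=1/|J|$, the count $U_{J,j}$ is binomial with mean $N/(|J|Z)\ge2\tau$. Part (a) is then Chernoff's bound.

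For (b), let $\bar c_i$ be the average of $c_{m,i}$ over $m\in J$. If column $i$ has $a\ge1$ ones and $b\ge1$ zeros on $J$, the conditional mean of $c_{j,i}$ is

$$
\frac{\mathrm B(a+1,b)}{\mathrm B(a,b)}=\frac{a}{a+b}=\bar c_i .
$$

If the column is constant on $J$, then $\omega_i$ equals that constant. Hence

$$
\frac1{|J|}\sum_{m\in J}\langle\omega,c_m\rangle-\langle\omega,c_j\rangle=U_{J,j}+\sum_{i:\ 0<\bar c_i<1}\omega_i(\bar c_i-c_{j,i}).
$$

On the event in (b), the last sum is at most $-\tau$. Its terms are conditionally independent and centered, and each lies in an interval of length $1$. Hoeffding's inequality gives the bound $\exp(-2\tau^2/N)$. ∎

### A.1 Proof of Lemma 1

By Lemma 4(a), applied from bank 1 upward, all the functions are smooth. Their derivatives at a point can be computed with $e,A,V$ held fixed.

*The function $H$.* We have $|\psi(z_s)|\le13s$, $N\le s_2$ and $ns_2=s_3$. Therefore

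$$
|H_{e,A,V}|\le CK_0s_1,\qquad |H_{e,A}|\le CK_1s_2,\qquad |H_e|\le CK_2s_3 .\tag{6}
$$

A bank of $k$ switches has $\|\nabla\Psi\|\le C\sqrt k$ and $\|\nabla^2\Psi\|_{\rm op}\le C$. Suppose a function $R$ satisfies $|R|+\|\nabla R\|=O(s)$ and $\|\nabla^2R\|_{\rm op}=O(1)$. By Lemma 4(b), the same bounds hold for $\chi R$ when $\chi$ has scale $s$.

Apply this at the scales $s_1,s_2,s_3$ in turn. The penalties $W_s$ add gradient $O(\sqrt q)$ and Hessian $O(1)$. We obtain

$$
\|\nabla H\|=O(q),\qquad \|\nabla^2H\|_{\rm op}=O(1).
$$

Apart from the penalties, which are nonnegative and vanish at $0$, the function $H$ is $O(q^2)$ in absolute value.

*The outer function.* Suppose $k$ separated unit vectors each have inner product at least $1$ with one vector of norm at most $13$. Summing them gives $k\le13\sqrt{k+k^2/400}$, so $k<300$. This applies to the passwords and to the pointers. Thus at most $300^2$ terms of (3) are nonzero near any point, and

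$$
|D|+\|\nabla D\|+\|\nabla^2D\|_{\rm op}\le C.\tag{7}
$$

The gradient and Hessian of $\varphi$ are bounded. Together with (4), this proves item 1.

The rows and columns of $\nabla^2D$ belonging to a block of norm at least $13$ vanish. The matrix $\nabla^2\varphi$ is block diagonal and positive definite, and it is at least $170^{-3/2}I$ on each block of norm at most $13$. Hence $\hat f$ is convex if $K_5$ is large enough.

*The inner functions.* We bound the Jacobian block by block.

- The blocks $u,y_0,y_1$ contribute a constant Jacobian of Frobenius norm $\sqrt{3r}$ and operator norm $1$.
- Locally, $\Pi^m$ is $\chi_3\chi_2$ times a fixed vector of norm at most $3$. Its Jacobian has rank at most one and norm $O(1/s_2)$. It is $O(1/s_2^2)$-Lipschitz in Frobenius norm, and $s_2^2\ge q$.
- Likewise, the Jacobian of $q\chi_3\zeta_e$ has norm $O(1)$ and is $O(1/q)$-Lipschitz. The mean of this block has norm at most $3$, and its Jacobian has norm $O(1/q)$.
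- It follows that $\varphi\circ Y^m$ has gradient and Hessian $O(1)$. The first coordinate of $G^m$ therefore has gradient $O(1)$ and Hessian $O(1/q)$.

This proves item 2. Only the last block is random, which gives item 3. Two types differ only in the last two blocks and, by $O(1/q)$ in value and gradient, in the first coordinate. This gives item 4. ∎

### A.2 Proof of Lemma 2

Suppose $e=e(x)\le q$ and $\|\nabla\hat F(x)\|\le1/20$. We choose $K_0,K_1,K_2,K_3,K_4$ in this order, each large enough for the steps below.

*Step 1: all blocks are bounded.* By (6), (7) and Lemma 4(b), the terms of $\hat F$ other than the penalties have gradient at most $CK_3$ in any one block. Take $K_4\ge CK_3+1$. Then every block $X$ of scale $s$ satisfies $\|X\|<11s$. In particular $z_s(v,X)=\langle v,X\rangle$ near $x$.

*Step 2: no switch is in transit.* Treat the banks in use in the order $j=3,2,1$. Assume inductively that the cutoffs of the higher banks equal $1$ near $x$.

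Consider a switch $(X,v)$ of bank $j$, and put $t=\langle v,X\rangle$. Apart from its penalty, $\hat F$ depends on $X$ only through $t$. By (6), the function that multiplies $\chi_j$ in (2) is at most $CK_{j-1}s_j$ in absolute value. Also $|\partial\chi_j/\partial t|\le C/s_j$. The terms $\phi$ and $D$ contribute at most $C$ to the derivative. Therefore

$$
\nabla_X\hat F=K_4\nabla W_{s_j}(X)-\lambda v,\qquad \lambda\ge K_j\psi'(t)-CK_{j-1}.
$$

Take $K_j\ge CK_{j-1}+1$. If $|t|\ge2$ and $t\le5s_j$, then $\lambda\ge1$. Lemma 4(c) then gives $\|\nabla\hat F\|\ge1/2$, a contradiction. So every switch satisfies $|t|<2$ or $t>5s_j$. Hence $\chi_j\equiv1$ near $x$, which completes the induction.

We record a consequence.

> $(\ast)$ The local formula for $\hat F$ cannot contain the term $-\phi(t)$, with coefficient $1$, for a switch that is not on.

Indeed, such a switch has $|t|<2$, and the cutoffs are locally constant. Its coefficient would be $\lambda=K_j\psi'(t)+1\ge1$, which again contradicts Lemma 4(c).

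*Step 3: the word is incomplete.* Switch $e$ of bank 3 is not on, so $(\ast)$ rules out $|A|\ge n/2$. A leader never belongs to $A$, so $(\ast)$ also rules out a complete $V$. Let $i$ be the first position missing from $V$.

*Step 4: the block $u$ selects position $i$.* By (2) and (7),

$$
\|K_4\nabla W_1(u)-K_0o_i\|\le C+1 .
$$

Take $K_0\ge100(C+1)$. Then $\nabla W_1(u)\ne0$, so $10<\|u\|<11$. Moreover $u/\|u\|$ is within $1/50$ of $o_i$. It follows that $\langle o_i,u\rangle>9$, and that $\langle o_{i'},u\rangle\le11(1/400+1/50)<1$ for all $i'\ne i$.

*Step 5: the clients start a switch.* If $m\in A$, then $\Pi^m=0$ and so $D(Y^m)=0$ near $x$. If $m\notin A$, the last two blocks of $Y^m$ equal $3\pi_m$ and $3\theta_{e,m}$ near $x$. Separation and Step 4 then leave one term of (3):

$$
D(Y^m)=\langle\alpha_{i,c_{m,i}},\,y_{c_{m,i}}\rangle\qquad\text{near }x.
$$

The types outside $A$ have total weight at least $1/4$. So for some bit $b$, those with $c_{m,i}=b$ have weight at least $1/8$. Since $\gamma'\ge0$ and $\phi\ge0$,

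$$
\nabla_{y_b}\hat F=K_4\nabla W_1(y_b)-\lambda\,\alpha_{i,b}\qquad\text{with }\lambda\ge1/8 .
$$

As $1/16>1/20$, Lemma 4(c) forces $\langle\alpha_{i,b},y_b\rangle>5$. Thus $\gamma(z(\alpha_{i,b},y_b))\equiv1$ near $x$, and $\hat F$ contains the term $-\phi(z^{(1)}_{i,b})$. But $(i,b)\notin V$, which contradicts $(\ast)$. ∎

### A.3 Proof of Lemma 3

Append one inner call at the output $\hat x$, so that there are at most $q^{11}$ calls. We use the word *vector* for any switch direction, pointer, password, key or offset. For large $q$ there are at most $q^{27}$ vectors.

For each $(e,m)$, draw in advance a list of independent copies of the component $\zeta_e$ of a sample of type $m$. The first time an answer needs component $e$ of some sample of type $m$, use the next entry of this list. This produces the correct distribution, also when samples are reused. Each inner call exposes at most one entry.

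We describe a simulator that answers calls using only the data it has revealed. We then show that it agrees with the true oracle with probability $1-o(1)$.

*The simulator.* Initially only the pointers are revealed. The simulator computes $e,A,V$ as if all unrevealed switch directions were zero. It reveals data by four rules.

1. After it has answered $n_0$ inner calls of type $m$ at points of epoch $e\le q$, the pair $(e,m)$ becomes *paid*. It then reveals $\theta_{e,m}$ and $v^{(2)}_{e,m}$.
2. Once $n/2$ pairs of epoch $e$ are paid, it reveals $v^{(3)}_e$.
3. When an inner call first has state $(e,A)$ with $e\le q$ and $|A|<n/2$, this state becomes *visited*. Before answering, the simulator reveals which table is $\mathcal T(e,A)$, together with its passwords $\pi_m$ for $m\notin A$.
4. Whenever $(e,A)$ is visited, $(e,m)$ is paid and $m\notin A$, it reveals row $c_m$ of $\mathcal T(e,A)$. It also reveals $\alpha_{i,c_{m,i}}$ and $v^{(1)}_{i,c_{m,i}}$ for every $i$.

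It answers with the formulas of Section 4.1, subject to three changes.

- It treats unrevealed vectors as zero inside $z_s$. In particular, it drops each term of (3) whose offset or password is unrevealed.
- It takes the leader among the set $J$ of paid types of epoch $e$ outside $A$.
- It evaluates $\varphi(Y^m)$ without the offset. This is exact, because the last block of $Y^m(x)$ has norm $3\chi_3$ if $e\le q$ and is zero otherwise.

Consider the following bad events at a call.

- **B1.** Some vector $v$ that is unrevealed at the start of the call has $|z_s(v,X)|\ge1$, where $X$ is the corresponding block of the query.
- **B2.** A newly visited state is assigned the same table as an earlier visited state. In this case the simulator stops.
- **B3.** The set $V$ is complete, and some $j\notin J\cup A$ has $\langle\omega,c_j\rangle\ge\max_{m\in J}\langle\omega,c_m\rangle$.

*If no bad event occurs, the answers are exact.* Without B1, every unrevealed vector has $|z_s|<1$ near the query. The corresponding values of $\psi$, $\beta$ and $\gamma$ vanish there, and no unrevealed switch is on. Thus the simulator computes the state, the functions $\Psi_j$ and the cutoffs correctly. In particular, every type in $A$ is paid in epoch $e$.

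It remains to check the places where a vector appears in another way.

- The term $\phi(z^{(3)}_e)$ appears only if $|A|\ge n/2$. Then $v^{(3)}_e$ is revealed by rule 2.
- Without B3, the true leader lies in $J$ and equals the simulated leader. Its direction is revealed by rule 1.
- The vectors $\alpha_{i,b}$ and $v^{(1)}_{i,b}$ are revealed together. If they are unrevealed, the factor multiplying $\phi(z^{(1)}_{i,b})$ vanishes near the query.
- The password in $\Pi^m$ is revealed by rule 3.
- A term of (3) vanishes near the query unless both its offset and its password are revealed. In that case rule 4 has revealed its bit and its key.

The real and simulated runs therefore coincide until the first bad event. It suffices to bound the probability of the bad events in the simulated run.

The *view* consists of the algorithm's randomness, the revealed data and the exposed list entries. Every query and every decision to reveal is a function of the current view. Conditionally on the view, an unrevealed spherical vector or table assignment is therefore still uniform. For the same reason, the unrevealed rows of a code have their conditional law given its revealed rows.

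*Probability of B1.* The inequality $|z_s(v,X)|\ge1$ requires $\|X\|\le13s$ and $|\langle v,X\rangle|\ge1$. For one spherical vector and one call, (5) bounds its probability by $2e^{-r/338}$. For switch directions this uses the dimension $q^2r$ and $s\le q$.

Now fix an offset $\theta_{e,m}$ and a call. Let $\mathcal E$ be the event that this offset causes B1 at this call. While the offset is unrevealed, the view depends on it only through the first $n_0$ entries of list $(e,m)$.

Let $\mathbb Q$ be the law under which these entries are instead uniform on $\{\pm r^{-1/2}\}^r$. By (5), $\mathbb Q(\mathcal E)\le2e^{-r/338}$. Under the true law, the entries consist of $rn_0$ conditionally independent signs with means $\pm3/q$. The likelihood ratio thus has second moment $(1+9/q^2)^{rn_0}\le e^{9r/10^4}$ under $\mathbb Q$. By the Cauchy–Schwarz inequality,

$$
\Pr(\mathcal E)\le\big(2e^{-r/338}\,e^{9r/10^4}\big)^{1/2}\le2e^{-r/1000}.
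$$

A union bound over calls and vectors gives $\Pr(\mathrm{B1})\le2q^{38}e^{-r/1000}$. This is $o(1)$ when $C_1$ is large.

*Probability of B2.* A newly visited state repeats an earlier table with probability at most $q^{11}/q^{24}$. Hence $\Pr(\mathrm{B2})\le q^{-2}$.

*Probability of B3.* For large $q$ we have $Z\le2\log q$. By Lemma 5(a), the probability that $U_{J,j}<\tau$ for some table, some $J$ and some $j$ is at most

$$
q^{25}\,n\,2^n\exp(-6n\log^2q)=o(1).
$$

Consider a simulated call at which $V$ is complete. The simulator has not stopped, so $(e,A)$ is the only visited state with this table. By rule 4, the revealed rows of its code are exactly those in $J$, and

$$
V\subseteq\{(i,c_{m,i}):i\in[N],\ m\in J\}.
$$

Thus $J$ is nonempty, and $\omega_i\in\{c_{m,i}:m\in J\}$ for every $i$. Both $J$ and $\omega$ are determined by the view. Lemma 5(b) therefore applies conditionally on the view, with bound $\exp(-N/(2n^2Z^2))\le q^{-12.5}$. Summing over calls and over $j$ gives

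$$
\Pr(\mathrm{B3})\le o(1)+q^{11}\,n\,q^{-12.5}=o(1).
$$

*Conclusion.* Suppose no bad event occurs and $e(\hat x)=q+1$. Then all $q$ directions $v^{(3)}_e$ were revealed before the appended call. By rules 1 and 2, this takes at least $q\cdot(n/2)\cdot n_0$ inner calls, which exceeds the algorithm's budget. ∎

### A.4 Proof of Theorem 1

Let $\mu\in(0,1]$ be a small constant depending on the problem parameters. Set

$$
r=\lceil C_1\log(1/\epsilon)\rceil,\qquad q=\Big\lfloor\frac{\mu^3}{40\,r\,\epsilon}\Big\rfloor .
$$

Then $r\ge C_1\log q$, and $q\to\infty$ as $\epsilon\to0$. Let $n$ be the largest even integer allowed in Section 4.1. Give each client of type $m$ the functions

$$
g^m(x;\zeta)=\frac{\mu}{q\sqrt r}\,G^m(qx;\zeta),\qquad f(y)=\frac{\mu^3}{q^2r}\,\hat f\Big(\frac{q\sqrt r}{\mu}\,y\Big).
$$

The objective is then $F(x)=\frac{\mu^3}{q^2r}\hat F(qx)$.

For separated data, Lemma 1 shows that Assumptions 1–4 hold with all six parameters $O(\mu)$. We fix $\mu$ so that they hold with the prescribed values. Item 4 of that lemma gives

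$$
\delta_0=O\Big(\frac1{q\sqrt r}\Big)=O\big(\epsilon\sqrt{\log(1/\epsilon)}\big),\qquad \delta_g=O\Big(\frac n{q\sqrt r}\Big)=o(\epsilon^{2/3}).
$$

The dimensions are $p=5r+1$ and $d=O(q^3r)=O(\epsilon^{-3})$.

By (5), separation fails with probability at most $2q^{54}e^{-r/320000}$, which is $o(1)$ for large $C_1$. Next,

$$
\frac{qnn_0}2=\Theta(nq^3)=\Theta\Big(\frac{\epsilon^{-3}}{\log^3(1/\epsilon)}\min\Big\{M,\frac{\epsilon^{-1/3}}{\log^{4/3}(1/\epsilon)}\Big\}\Big).
$$

So for small $c_0$ and $\epsilon_0$, the algorithm makes fewer than $qnn_0/2$ inner calls and fewer than $q^{11}$ calls in total. Calls to the scaled instance are equivalent to calls to the unscaled one, so Lemma 3 applies.

With probability at least $3/4$, the data are separated and $e(q\hat x)\le q$. By averaging, there is a fixed separated choice of the data for which $e(q\hat x)\le q$ has probability at least $3/4$. On this event, Lemma 2 gives

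$$
\|\nabla F(\hat x)\|=\frac{\mu^3}{qr}\,\|\nabla\hat F(q\hat x)\|>\frac{\mu^3}{20\,qr}\ge2\epsilon .\qquad∎
$$

### A.5 Proof of Theorem 2

The function $F$ is $L$-smooth with $L=C_fL_g+C_g^2L_f$. Take

$$
\eta=\frac{\epsilon}{2L},\qquad T=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad I=\lceil1/\epsilon\rceil .
$$

Let $P^m(x,y)=\nabla g^m(x)^\top\nabla f^m(y)$, which is the mean of $P^m(x,y;\zeta,\xi)$. Each sampled $P^m$ is bounded by $C_fC_g$ and is $O(1)$-Lipschitz in $(x,y)$. Whenever $I$ does not divide $t$, both versions satisfy $\|x_t-x_{t-1}\|\le\eta$ and $\|y^m_t-y^m_{t-1}\|\le C_g\eta$.

Each of the errors $h^m_t-g^m(x_t)$ and $w^m_t-P^m(x_t,y^m_t)$ is a sum of at most $I$ martingale differences. The first difference has second moment $O(1/(IB))$, and the others have second moment $O(\eta^2/B)$. Both errors therefore have second moment $O(\epsilon/B)$. At each step the differences of distinct clients are conditionally independent, so the averaged errors have second moment $O(\epsilon/(MB))$.

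We also have $\|P^m(x,y)-P^m(x,g^m(x))\|\le C_gL_f\|y-g^m(x)\|$, and each $g^m(x)$ lies within $\delta_0$ of the clients' average. Hence

$$
\mathbb E\|\bar w_t-\nabla F(x_t)\|\le\begin{cases}O\big(\sqrt{\epsilon/B}\big)&\text{in the local version},\\ O\big(\sqrt{\epsilon/(MB)}\big)+C_gL_f\delta_0&\text{in the pooled version}.\end{cases}
$$

For a large constant $K$, take $B=\lceil K/\epsilon\rceil$ in case (a) and $B=\lceil K/(M\epsilon)\rceil$ in case (b). The expected error is then at most $\epsilon/4$.

By smoothness and the normalized step,

$$
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|\bar w_t-\nabla F(x_t)\|+\frac{L\eta^2}2 .
$$

Summing over $t$ and taking expectations gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|\le\frac{\Delta}{\eta T}+\frac\epsilon2+\frac{L\eta}2\le\epsilon .
$$

Each iteration uses at most two rounds, and each client makes $O((T+I)B)$ calls. These are the stated bounds. ∎
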